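# Exchange Design in Social Networks: Asymptotic Efficiency without Deficit for Bounded Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an exchange with many buyers and many sellers in which a trader can take part only if a neighbor invites her. The platform knows neither the network nor its size, and it has no prior on valuations. We assume that valuations have a known bound and that deals come from a fixed finite list of templates. This covers double auctions and combinatorial exchanges with a fixed number of goods and bounded trades.

For every $\varepsilon>0$ we give a randomized mechanism in which a risk-neutral trader has a dominant strategy: report her valuation truthfully and invite all her neighbors. In every realization the market clears exactly, no truthful trader loses, and the platform has no deficit. On every network with $n\ge\mathrm{poly}(1/\varepsilon)$ traders, and for every valuation profile, the expected gains from trade are within $\varepsilon n$ of the optimum of the whole network. A variant comes equally close to the best revenue obtainable from commissions. We also prove that every mechanism with these incentive and budget properties loses $\Omega(\sqrt n)$ on some double auction with at most $n$ traders. Without a network, a loss of one trade suffices.

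## 1 Introduction

Li, Hao, Zhao and Zhou (2017) asked how a seller can persuade buyers to invite their own competitors. They showed that the Vickrey–Clarke–Groves (VCG) mechanism does so at the risk of a large deficit. Their information diffusion mechanism (IDM) removes the deficit but gives up efficiency, and the two cannot be had together exactly (Li, Hao and Zhao 2020). The first direction they left open was exchanges with multiple items, multiple sellers or combinatorial valuations.

Later work gave truthful diffusion auctions for one seller with several units (Fang et al. 2023) or several items (Fang et al. 2024; X. Li et al. 2024). For one item and bounded values, there are approximations of revenue (Zhang, Zheng and Zhao 2023) and, using randomization, of welfare (Zhang et al. 2026). Double auctions on networks were proposed by Xu and He (2020) and by M. Li, Cao and Zhao (2024). To our knowledge, no truthful, deficit-free exchange has been shown to approach the optimal gains of an arbitrary network. In the classical setting, by contrast, the conflict between efficiency and budget balance (Myerson and Satterthwaite 1983) vanishes as the market grows (McAfee 1992).

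A large network does not make its members small. On a line, each trader controls everyone behind her and may move the price by a constant. Compensating all of them costs a constant per trader. Letting them trade at their old prices unbalances the market, because an exchange has no stock of its own.

We show that the conflict nevertheless vanishes on every large network. Our mechanism excludes a few traders, chosen from the network alone, so that most traders who could hide much of the market would exclude themselves by doing so. Every remaining temptation is then cheap to buy off. For bounded valuations and fixed deal templates, our contributions are as follows.

- We give a randomized exchange that is incentive compatible in expectation, and individually rational and weakly budget balanced in every realization (Theorem 2). For $n\ge\mathrm{poly}(1/\varepsilon)$ it loses $O(\varepsilon)$ per trader in expectation, even when an adversary chooses both the network and the valuations (Theorem 3).
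- A variant has the same incentive and budget properties and earns the best commission revenue of the whole network, up to $O(\varepsilon)$ per trader (Theorem 4).
- For double auctions with at most $n$ traders, the best worst-case loss is $\Omega(\sqrt n)$ (Theorem 1) and $O(n^{1-\gamma})$ for a constant $\gamma>0$ (Corollary 1).

Section 2 gives the model. Section 3 shows that McAfee's guarantee fails in networks. Section 4 presents and analyzes the mechanism, and Section 5 concludes.

## 2 The Model

**Deals.** A fixed finite list of *templates* is given. Each template is a nonempty set of at most $\ell$ *roles*, and different templates have different roles. A *deal* assigns the roles of one template to distinct traders. An *allocation* is a set of disjoint deals.

Trader $i$ has a private value $v_i(z)\in[-1,1]\cup\{-\infty\}$ for each role $z$, and value $0$ for having no role. The value $-\infty$ marks a role she cannot perform. The *gain* of an allocation is the sum of the traders' values.

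A double auction has the single template $\{\text{buy},\text{sell}\}$, and a seller's value is minus her cost. For a combinatorial exchange, let each trader's net trade range over a fixed finite set of integer vectors. The templates are the minimal nonempty multisets of nonzero trades that sum to zero. There are finitely many by Dickson's lemma, and every market-clearing outcome splits into such deals.

A *fee vector* $f$ sets a commission in $[0,\ell]$ for each template. For a set $K$ of traders, let $W_f(K)$ be the largest value of gain minus commissions over allocations within $K$. The optimal gain is $W=W_0$. The *best commission revenue* $\Pi(K)$ is the largest total commission over all $f$ and all allocations attaining $W_f(K)$. In a double auction, it is the maximum over $j\ge0$ of $j$ times the spread between the $j$th highest value and the $j$th lowest cost.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the templates.

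**Actions.** The platform $s$ invites its neighbors. Trader $i$ has a private neighbor set $r_i$, and links may be directed. Once invited, she reports a valuation and invites a subset of $r_i$. Let $G$ be the resulting graph, $N$ the set of traders reachable from $s$, and $n=|N|$. A mechanism chooses a random allocation within $N$ and payments. Utility is value minus payment, and a trader who stays out has utility zero.

**Definition 1.** A mechanism is

- *incentive compatible* (IC) if reporting $v_i$ and inviting all of $r_i$ maximizes $i$'s expected utility, whatever the others do;
- *individually rational* (IR) if a trader who reports her true valuation has nonnegative utility in every realization;
- *weakly budget balanced* if the payments have a nonnegative sum for all actions and in every realization.

The expectation in IC is over the mechanism's coins only.

The next notions are those of Li et al. (2017).

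**Definition 2.** Trader $i$ is *critical* for $j$ if every path from $s$ to $j$ contains $i$. Let $d_i$ be the set of such $j$, including $i$, and let $o_i=n-|d_i|$. The *critical sequence* $C_i$ lists the traders critical for $i$ in the order in which simple paths from $s$ meet them. It ends with $i$.

The sets $d_i$ are nested or disjoint. Hence $d_i\setminus\{i\}$ splits into maximal sets $d_c$, which we call the *branches* of $i$. A path can enter $d_c$ only at $c$, and all of $d_c$ is reachable from $c$ inside $d_c$. So when $i$ withdraws invitations, the following hold.

- **(F1)** The sequence $C_i$ and the numbers $o_a$ for $a\in C_i$ do not change, and all traders outside $d_i$ remain.
- **(F2)** Each branch of $i$ either disappears entirely or remains entirely, inside a single branch of $i$ in the new network.

We order traders by *seniority*: first by distance from $s$, then by name. The set of traders senior to $i$ does not depend on her invitations.

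## 3 VCG and Trade Reduction in Social Networks

The network version of VCG gives trader $i$ utility $W(N)-W(N\setminus d_i)$. Consider a line of $k$ sellers with cost $0$ followed by $k$ buyers with value $1$. The gain is $k$, yet each seller gets utility $k$, so the deficit is quadratic.

Without a network, trade reduction (McAfee 1992) avoids a deficit and gives up at most one trade. We show that no mechanism comes close to this in a network.

**Theorem 1.** *Consider double auctions with values and costs in $[0,1]$. Every IC, IR and weakly budget balanced mechanism has expected gain at most $W(N)-\Omega(\sqrt k)$ on some tree with at most $2k$ traders and some valuation profile, for all large $k$.*

*Proof.* Suppose the expected loss is at most $L$ on all such instances. We use networks with $k$ sellers adjacent to $s$ and $m\le k$ buyers. All values and costs are drawn independently and uniformly from $[0,1]$.

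*Step 1: mistakes are rare.* Let $p=m/(m+k)$. A trader suffers a *mistake* if she trades although she would refuse the price $p$, or does not trade although she would accept it. Let $q_i$ be the probability of this event.

Since the market clears, the gain equals
$$\sum_{\text{buyers}}(v_i-p)^+ +\sum_{\text{sellers}}(p-c_i)^+$$
minus, for each mistake, the distance from that trader's value or cost to $p$. Trader $i$'s mistakes cost at least $q_i^2/4$ in expectation. The displayed expression has mean $\int_0^1\min\{m(1-y),ky\}\,dy$.

The optimal gain is $\int_0^1\min\{D(y),S(y)\}\,dy$, where $D$ and $S$ are demand and supply. The difference $D(y)-S(y)$ has mean $(m+k)(p-y)$ and variance at most $k$. For $a>0$ we have $(x-a)^+\le\min\{|x|,x^2/(4a)\}$. Therefore
$$\mathbb E\min\{D(y),S(y)\}\ge\min\{m(1-y),ky\}-\min\{\sqrt k,\,1/|p-y|\}.$$
Integrating gives $\sum_iq_i^2\le L'$, where $L'=4L+O(\log k)$ and we may take $L'\ge1$.

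*Step 2: utilities are small when $m=k$.* Let $u_i(v)$ and $x_i(v)$ be the expected utility and trading probability of a trader with value or cost $v$. For a buyer, IC gives $u_i(v)=u_i(0)+\int_0^vx_i$.

As in Myerson and Satterthwaite (1983), IC and IR imply that a buyer pays $\mathbb E[x_i(2v_i-1)]-u_i(0)$ in expectation and a seller receives at least $\mathbb E[2c_ix_i]$. Budget balance and market clearing then give
$$\sum_{\text{buyers}}u_i(0)\le\sum_{\text{buyers}}\mathbb E\big[x_i(2v_i-\tfrac32)\big]+\sum_{\text{sellers}}\mathbb E\big[x_i(\tfrac12-2c_i)\big].$$
When $m=k$ we have $p=1/2$. Each expectation on the right would be zero without mistakes, so it is at most $3q_i/2$. Also $u_i(1/2)\le u_i(0)+q_i$ for a buyer. By Cauchy–Schwarz,
$$\sum_{\text{buyers}}u_i(1/2)\le\tfrac52\sqrt{2kL'}.\tag{1}$$

*Step 3: many buyers have a good outside option.* In a network with $m\le k/9$, call a buyer *served* if $q_i\le1/10$. Here $p\le1/10$, so a served buyer has $u_i(1/2)\ge0.3$. At most $100L'$ buyers are not served.

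Put $J=\lceil200L'\rceil$. If $J>k/36$ the theorem follows, so assume otherwise.

We attach a tree of buyers below $s$, using the size-biased tree of Kesten (1986). It has a spine $y_0,y_1,\dots$. Each $y_t$ has two children in random order. One is $y_{t+1}$. The other is the root of an independent tree in which every node has zero or two children with equal probability. Let $\tau_t$ be the tree left when the descendants of $y_t$ are removed. Buyers are named by their positions.

Fix an ordered full binary tree $\tau$ with $j$ leaves, and a leaf $x$ of depth $t$. Then
$$\Pr[\tau_t=\tau,\ y_t=x]=2^{-t}\,2^{-(2j-2-t)}=4^{-(j-1)}.$$
There are $\Theta(4^jj^{-3/2})$ such trees. If $J\le j\le2J$, at least half the leaves of $\tau$ are served when $\tau$ is attached.

Call $t$ *good* if $\tau_t$ has between $J$ and $2J$ leaves and $y_t$ is served when $\tau_t$ is attached. The expected number of good indices is $\Omega\big(\sum_{j=J}^{2J}j^{-1/2}\big)=\Omega(\sqrt J)$. Fix a realization with at least this many. Keep $\tau_t$ for the last good $t$, and repeat the construction below $y_t$.

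A round uses fewer than $4J$ buyers, so we can perform $\lfloor k/(36J)\rfloor$ rounds. Finally, attach enough buyers below the last spine node to make $m=k$.

A spine buyer with a good index can withdraw the invitations to her children. This recreates the network in which she was served. By IC, she has $u_i(1/2)\ge0.3$ in the final network. There are $\Omega(k/\sqrt J)$ such buyers, so (1) gives $k/\sqrt J=O(\sqrt{kJ})$. Thus $J=\Omega(\sqrt k)$, and hence $L=\Omega(\sqrt k)$. ∎

## 4 Quota Diffusion Mechanism

The proof above shows that it is expensive to serve a trader who may just have cut off the rest of the market. We therefore let a trader into the main market only when the network reaches a certain size. Zhang, Zheng and Zhao (2023) used one size requirement for the whole auction. Ours is personal and depends on the trader's critical sequence.

Fix $\varepsilon\in(0,1/4)$ and set
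$$\delta=c_0\,\varepsilon^{\ell+3},\qquad b=\lceil\delta^{-2}\rceil,\qquad T=\lceil\delta^{-70}\rceil.$$
Here $c_0>0$ is a sufficiently small constant depending only on the templates. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the lemmas below do not depend on $c_0$.

**Definition 3.** Let $C_i=(a_1,\dots,a_k)$, with $a_k=i$. For an integer $t>o_i$, consider the nonincreasing sequence
$$t,\quad t-o_{a_1},\quad\dots,\quad t-o_{a_k},\quad1.$$
Divide each term by the next, and let $\lambda_i(t)$ be the product of those ratios that are at least $2$. The *quota* $t_i$ is the least integer $t\ge\max\{T,o_i+1\}$ with $\lambda_i(t)\ge t^{1/4}$.

Trader $i$ is *eligible* if $n\ge t_i$. Her branch $d_c$ is *optional* if $n-|d_c|\ge t_i$. Let $h_i$ be the total size of her optional branches.

The quota exists because $\lambda_i(t)\ge t-o_i$. By (F1), it does not depend on $i$'s action.

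**Definition 4.** An invitation from $i$ to $x$ is *pivotal* if we can delete at most one trader other than $i$ and $x$ so that $i$ is still reachable and every remaining path to $x$ contains $i$. Let $\kappa_i$ be the number of pivotal invitations sent by $i$.

Whether an invitation is pivotal does not depend on the sender's other invitations.

Trade will take place in small groups, on *terms* set by the reports of a set $X$ of outsiders. The terms are either "closed" or a fee vector. Write $V$ for $W_f$ with every fee equal to $\varepsilon$, and let
$$S_f(X)=W_{(1-\varepsilon)f}(X)-W_f(X).$$
The distribution $\mu(X,n)$ of the terms is as follows. The group is open with probability
$$\min\Big\{1,\Big(\frac{V(X)}{\varepsilon n}-1\Big)^{+}\Big\}.$$
The fees of an open group depend on the platform's objective.

- In the *welfare version*, all fees are zero.
- In the *revenue version*, the fee vector is $(1-\varepsilon)f$. Here $f$ is drawn from the fee vectors whose entries are multiples of $\varepsilon^2$, with probability proportional to $\exp\big(S_f(X)/(\varepsilon^3n)\big)$. This is the exponential mechanism of McSherry and Talwar (2007).

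**Definition 5 (Quota Diffusion Mechanism, QDM).** All quantities are computed from the reports.

1. *Posted-price market, run with probability $\varepsilon$.* Choose a template uniformly. Draw a price $p_z$ for each of its roles, independently and uniformly from $[-2,1]$. If $\sum_zp_z<0$, nobody trades. Otherwise offer each trader one of these roles, independently and uniformly. She is *willing* if her value for it is at least its price. Form as many deals as possible from the willing traders, by seniority within each role, at the posted prices.

2. *Group market, run otherwise.* Draw $B$ uniformly from $\{b+1,\dots,2b\}$. Split the eligible traders uniformly at random into groups of size $B$, leaving fewer than $B$ out. Each group $K$ draws its terms from $\mu(N\setminus K,n)$. A closed group does not trade. An open group with fees $f$ runs VCG: it uses an allocation attaining $W_f(K)$, with payments that leave member $i$ utility $W_f(K)-W_f(K\setminus\{i\})$.

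3. *Rewards.* Let $M_i=V(N\setminus\{i\})/\varepsilon$. If $M_i\ge T$ and $M_i>o_i$, trader $i$ receives
$$A\left(\delta\min\{\kappa_i,M_i\}+b\,\ln^+\frac{\min\{n,3M_i\}}{n-h_i}\right).$$
Here $\ln^+=\max\{\ln,0\}$, and $A$ is the constant of Lemma 5.

4. *Settlement.* The payments in steps 1–3 are provisional. Let $u_i$ be $i$'s expected utility under them, and let $g$ be the realized gain. Her actual payment is her reported value for her role minus $u_i\,g/\mathbb Eg$. If $\mathbb Eg=0$, the subtracted term is zero.

Intuitively, a trader's group is a random sample of the market, so hiding a few people barely changes her prospects. The first part of the reward outweighs her influence on who else is eligible. The second outweighs her power to hide optional branches. The posted-price market pays for both. Seniority rationing follows Kawasaki et al. (2020), and random splitting of a market is a standard device (for example, Segal-Halevi, Hassidim and Aumann 2018).

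As an example, take a long line. The $k$th trader, for $k\ge2$, has $\lambda_i(t)=\max\{2,t-k+1\}$. So only the last $n^{1/4}$ or so traders are ineligible. Anyone who cuts the line becomes its last member and is ineligible. No branch is optional, and each reward is at most $A\delta$. If instead all $n\ge T$ traders are neighbors of $s$, then $\lambda_i(n)=n$ and all of them are eligible.

### Properties of the network

The first three lemmas hold for every network. They show that few traders are excluded and that the quantities we reward are small on average.

**Lemma 1.** *If $n\ge T$, at most $n^{7/8}$ traders are ineligible.*

*Proof.* We argue as for Kraft's inequality. Split $N$ into its maximal sets $d_a$. Recursively split each $d_a$ with more than one member into $\{a\}$ and the branches of $a$. Give a part of relative size $x$ the weight $\sqrt x$ if $x>1/2$, and $x^2$ otherwise.

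The weights in each split sum to at most one. This is clear if no part exceeds one half. Otherwise the largest part has relative size $1-y$ with $y<1/2$, and the sum is at most $\sqrt{1-y}+y^2\le1-y/2+y^2\le1$.

Multiply the weights along the route from $N$ to $\{i\}$. These products sum to at most one over all $i$. The product for $i$ is
$$\lambda_i(n)^{-2}\big(\lambda_i(n)/n\big)^{1/2}=n^{-1/2}\lambda_i(n)^{-3/2}.$$
An ineligible trader has $\lambda_i(n)<n^{1/4}$, so her product exceeds $n^{-7/8}$. ∎

Call $i$ a *gatekeeper* of $x$ if $x$ lies in an optional branch of $i$.

**Lemma 2.** *For every trader $x$ and every $Q\ge1$, the number of gatekeepers $i$ of $x$ with $o_i<Q$ is $O(Q^{19/20})$.*

*Proof.* Let $C_x=(a_1,\dots,a_k)$ and $p_j=o_{a_j}$. Put $P=\{0,p_1,\dots,p_k\}$. A *gap* is a pair $(u,u')$ of consecutive elements of $P$. Define $\omega(g,y)=1+g/y$ for $y\le g$, and $\omega(g,y)=1$ for $y>g$. For $p\in P$ and $t>p$, let
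$$\Lambda_p(t)=\prod_{\text{gaps }(u,u'):\ p\le u,\ u'<t}\omega(u'-u,\,t-u').$$
For $p_j<t\le p_{j+1}$, Definition 3 gives $\lambda_{a_j}(t)=(t-p_j)\Lambda_0(t)$.

We claim that for every $p\in P$ and every integer $D\ge0$,
$$\sum_{t=p+1}^{p+D}\Lambda_p(t)^{1/4}\le3D.\tag{2}$$
We use downward induction on $p$, in the manner of Khas'minskii's lemma. For the largest $p$, every term equals one. In general, telescoping over the gaps in the product gives
$$\Lambda_p(t)^{1/4}=1+\sum_{(u,u')}\big(\omega(u'-u,t-u')^{1/4}-1\big)\Lambda_{u'}(t)^{1/4}.$$
For a gap of length $g$, the coefficients $\omega(g,y)^{1/4}-1$ are nonnegative and nonincreasing in $y\ge1$. Their sum is at most
$$\int_0^g(2g/y)^{1/4}\,dy-g\le 2g/3.$$
By summation by parts and (2) for $u'$, this gap contributes at most $2g$ to the sum over $t$. The contributing gaps have total length at most $D$. This proves (2).

If $a_j$ is a gatekeeper of $x$, her quota lies in $(p_j,p_{j+1}]$. Fix a power of two $Y$, and consider the gatekeepers with $Y\le p_j<2Y$. At most $Y^{19/20}+1$ of them have $p_{j+1}-p_j>Y^{1/20}$. The others have distinct quotas $t\le3Y$ with
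$$\Lambda_0(t)\ge Y^{1/4-1/20}=Y^{1/5}.$$
By (2), there are at most $9Y^{19/20}$ of these. Sum over $Y<Q$, and add at most one trader with $p_j=0$. ∎

The next lemma is related to the certification of dominators by two spanning trees (Georgiadis and Tarjan 2016).

**Lemma 3.** *(a) Every trader receives at most two pivotal invitations. (b) If $i$ withdraws only non-pivotal invitations, then $N$ and all the sets $d_a$ are unchanged.*

*Proof.* (a) Let $z$ be the predecessor of $x$ in $C_x$, or $s$ if there is none. Let $i\ne z$ invite $x$. Every path to $i$ contains $z$. So whenever $i$ is reachable after a deletion, $z$ is reachable without passing through $i$. If $z$ invites $x$, it follows that $i$'s invitation is not pivotal.

Suppose $z$ does not invite $x$. By the choice of $z$, no single trader separates $z$ from $x$. Menger's theorem gives two internally disjoint paths from $z$ to $x$. Shorten each so that only its last internal vertex invites $x$. Any other inviter $i$ lies on neither path, and a deletion destroys at most one path. So $i$'s invitation is not pivotal.

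(b) Delete at most one trader. Consider a remaining simple path from $s$ that uses a withdrawn invitation from $i$ to $x$. Since this invitation is not pivotal, the part of the path up to $x$ can be replaced by one avoiding $i$. Hence the withdrawal does not affect reachability after any deletion of at most one trader. These reachability relations determine $N$ and every $d_a$. ∎

### Properties of the markets

**Lemma 4.** *Let $f$ be a fee vector.*

*(a) We have $0\le W_f(K)\le|K|$, and adding a trader to $K$ raises $W_f(K)$ by an amount in $[0,\ell]$.*

*(b) Let $w_B$ be the mean of $W_f$ over the $B$-element subsets of a set $X$, where $1\le B\le|X|$. Then*
$$\left|\frac{w_B}{B}-\frac{W_f(X)}{|X|}\right|=O\Big(B^{-1/2}+\frac B{|X|}\Big).$$

*Proof.* Part (a) holds because values are at most one and removing a trader requires cancelling at most one deal.

For (b), subtract each template's fee from the values for one of its roles. Values remain at most one. Fix an optimal allocation of $X$ and sample $B$ traders. Their values for their assigned roles have expected sum $BW_f(X)/|X|$.

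Within a template, the numbers of sampled traders in the different roles have equal means and variances at most $B$. Discarding $O(\sqrt B)$ traders in expectation makes these numbers equal, and the rest can be regrouped into deals. Each discarded trader costs at most one. This gives the lower bound on $w_B$.

For the upper bound, disjoint groups can trade simultaneously. Hence $\lfloor|X|/B\rfloor\,w_B\le W_f(X)$, and also $w_B\le B$. ∎

We record two consequences. First, by Lemmas 1 and 4, for $n\ge T$ and every fixed $f$,
$$\mathbb E\sum_{\text{groups }K}W_f(K)=W_f(N)+O(\delta n).\tag{3}$$

Second, let $X'\subseteq X$ and $n'\le n$, with $|X|\le n$ and $|X'|\le n'$. By Lemma 4(a), $W_f(X)/n$ and $W_f(X')/n'$ differ by $O\big((|X\setminus X'|+n-n')/n\big)$. In total variation, $\mu$ is an $O(\varepsilon^{-3})$-Lipschitz function of these ratios under the maximum norm. Since $\varepsilon^{-3}\le b$,
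$$\big\|\mu(X,n)-\mu(X',n')\big\|_{TV}=O\Big(b\,\frac{|X\setminus X'|+n-n'}{n}\Big).\tag{4}$$

Let $U_i(G)$ be $i$'s expected provisional utility in the group market when she reports her true valuation.

**Lemma 5.** *There is a constant $A$ with the following property. Let $G'$, with $n'$ traders, arise from $G$ when $i$ withdraws some invitations. If $i$ is eligible in $G'$, then for every valuation of $i$,*
$$|U_i(G)-U_i(G')|\le A\Big(\delta+b\,\frac{n-n'}n\Big).$$

*Proof.* Trader $i$ is also eligible in $G$, and $n\ge n'\ge T$. Her utility lies in $[0,\ell]$ and is determined by her group mates and the terms. So it suffices to compare the laws of this pair in the two networks.

In the *ideal law* for $G$, her mates are a uniform $(B-1)$-subset of $N\setminus\{i\}$, and the terms are drawn from $\mu(N\setminus\{i\},n)$. The true law differs from it in three ways.

- She is left out of the groups with probability $O(b/n)$.
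- Her mates must be eligible. By Lemma 1, this changes the law by $O(bn^{-1/8})$.
- The terms ignore her mates' reports. By (4), this changes the law by $O(b^2/n)$.

Each error is $O(\delta)$ because $n\ge T$. The same holds for $G'$. Finally, the two ideal laws differ by $O(b(n-n')/n)$. This follows from (4) and a union bound on the event that some mate is absent from $G'$. ∎

Part (b) of the next lemma is a finite form of the principle that marginal contributions exhaust the surplus of a large economy (Makowski and Ostroy 1987).

**Lemma 6.** *Let $M=V(N)/\varepsilon$. For all reports:*

*(a) the rewards total $O(\delta M)$;*

*(b) the expected provisional revenue of the group market is at least $\Phi-O(\delta M)$, where $\Phi$ is the expected total commission on its deals;*

*(c) the expected provisional revenue of the posted-price market is $\Omega(\varepsilon^{\ell+2}M)$.*

*Consequently, for small enough $c_0$, the expected provisional revenue of QDM is at least $(1-\varepsilon)\Phi\ge0$.*

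*Proof.* (a) Every $M_i$ is at most $M$, so we may assume $M\ge T$.

*Case 1: $n\le4M$.* Lemma 3 gives $\sum_i\kappa_i\le2n$. The sum $\sum_ih_i$ counts the pairs in which $i$ is a gatekeeper of $x$, so it is $O(n^{39/20})$ by Lemma 2. If $h_i>0$, then $n\ge T$ and
$$\ln\frac n{n-h_i}\le\frac{2h_i}n\ln n,$$
as one checks separately for $h_i\le n/2$ and $h_i>n/2$. The rewards therefore total $O(\delta M+bM^{19/20}\ln M)$.

*Case 2: $n>4M$.* Every rewarded trader has $o_i<M$, and so $|d_i|>n/2$. Their sets $d_i$ are therefore nested. Let $x$ have the smallest one.

The other rewarded traders lie outside $d_x$. They can invite only $x$ and the fewer than $M$ traders outside $d_x$. By Lemma 3, the terms $\min\{\kappa_i,M_i\}$ of all rewarded traders sum to at most $2(M+1)+M$.

If a rewarded trader $i\ne x$ has a positive logarithmic term, then $n-h_i<3M<|d_x|$. Her branch containing $d_x$ must be optional, so she is a gatekeeper of $x$. By Lemma 2, there are $O(M^{19/20})$ such traders. Each logarithmic term, including that of $x$, is at most $\ln(3M)$. This gives the same bound as in Case 1.

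Since $M\ge\delta^{-70}$, we have $bM^{-1/20}\ln M=O(\delta)$. This proves (a).

(b) No group opens unless $T\le n<M$, so assume this. The revenue of an open group is its commissions minus
$$\sum_{i\in K}\big(W_f(K)-W_f(K\setminus\{i\})\big)-W_f(K).\tag{5}$$
This expression is $O(B)$ in absolute value. By (4), drawing all terms from $\mu(N,n)$ instead changes its expected sum over groups by $O(b^2)$. The terms are then independent of the groups.

Fix open terms $f$. Let $E$ be the eligible set, and define $w_B$ for $X=E$. Given $B$, the expected sum of (5) over the groups is
$$\Big\lfloor\frac{|E|}B\Big\rfloor\big(B(w_B-w_{B-1})-w_B\big)=|E|\Big(w_B-w_{B-1}-\frac{w_B}B\Big)+O(b).$$
The average of $w_B-w_{B-1}$ over $B$ is $(w_{2b}-w_b)/b$. By Lemma 4, both this average and $w_B/B$ equal $W_f(E)/|E|+O(\delta)$. The total shortfall is thus $O(\delta n+b^2)=O(\delta M)$.

(c) An allocation attaining $V(N)$ has at least $V(N)/\ell$ deals, each with gain at least $\varepsilon$. Some template accounts for $\Omega(V(N))$ of them, and it is chosen with constant probability. Condition on this choice.

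Say that the prices *fit* one of these deals if each member's value exceeds the price of her role by an amount in $[0,\varepsilon/(2\ell)]$. The number $Y$ of fitted deals has mean $\Omega(\varepsilon^\ell V(N))$. If $Y\ge1$, the prices sum to at least $\varepsilon/2$.

Fix the prices. For each role, count the members of fitted deals who hold that role and are also offered it. These counts are independent. Each is at most $Y$ and has mean at least $Y/\ell$, so it reaches $Y/(2\ell)$ with probability at least $1/(2\ell)$. Hence $\Omega(Y)$ deals form in expectation. The expected revenue is $\Omega(\varepsilon^{\ell+1}V(N))=\Omega(\varepsilon^{\ell+2}M)$.

Finally, this market runs with probability $\varepsilon$ and so contributes $\Omega(\varepsilon^{\ell+3}M)$. For small $c_0$, this covers the $O(\delta M)$ terms in (a) and (b). ∎

### Incentives, efficiency and revenue

**Theorem 2.** *In the model of Section 2, both versions of QDM are individually rational, weakly budget balanced and incentive compatible, on networks of every size.*

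*Proof.* Both markets give $g\ge0$ in every realization, and every $u_i$ is nonnegative. Lemma 6 says that $\sum_iu_i\le\mathbb Eg$. If $\mathbb Eg>0$, the settlement gives a truthful trader utility $u_ig/\mathbb Eg\ge0$. It gives the platform
$$g\Big(1-\frac{\sum_iu_i}{\mathbb Eg}\Big)\ge0.$$
If $\mathbb Eg=0$, then every $u_i$ is zero, and so are the truthful utilities and the revenue. This proves IR and budget balance.

For all reports, the settlement preserves each trader's expected payment. It therefore suffices to prove IC for the provisional payments.

*Valuations.* Fix $i$'s invitations. In the posted-price market, she controls only whether she is willing at a given price. In the group market, her report affects neither her group nor its terms, and VCG is truthful. Her reward does not depend on her reported valuation. So reporting $v_i$ is optimal.

*Invitations.* Suppose she reports $v_i$. Let $G$ be the network when she invites all of $r_i$, and $G'$ the network when she invites fewer. Primes mark quantities in $G'$.

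In the posted-price market, a willing trader trades exactly when her seniority rank among the willing traders in her role is at most the number of willing traders in each other role. Withdrawing invitations leaves her rank unchanged and cannot raise those numbers. It remains to consider the group market and the reward.

We have $M_i'\le M_i$, $\kappa_i'\le\kappa_i$ and $n'\le n$. If $i$ is eligible in $G'$, we also have
$$n-h_i\le n'-h_i'.\tag{6}$$
Indeed, $n-h_i$ equals $o_i+1$ plus the total size of her non-optional branches. Such a branch cannot disappear, since that would give $n'<t_i$. By (F2), it lies in a branch of $G'$ that is at least as large, and that branch is again non-optional.

If $i$ is ineligible in $G'$, then $h_i'=0$ and her logarithmic term there is zero. In either situation, her reward in $G$ is at least her reward in $G'$. There are three cases.

*Case 1: $U_i(G')=0$.* The withdrawal cannot help.

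*Case 2: $\kappa_i'=\kappa_i$.* By Lemma 3(b), the participants and the eligible set are unchanged. Hence $U_i(G')=U_i(G)$.

*Case 3: $U_i(G')>0$ and $\kappa_i'<\kappa_i$.* She is eligible in $G'$ and her group can open. So $\max\{T,o_i+1\}\le n'<M_i'$, and she is rewarded in both networks.

Since $\kappa_i'\le n'-1$, the term $\min\{\kappa_i,M_i\}$ is larger in $G$ by at least one. By (6), the logarithmic term is larger by at least
$$\ln\frac{\min\{n,3M_i\}}{n'}\ge\min\Big\{\ln\frac n{n'},\ \ln3\Big\}\ge\frac{n-n'}n.$$
The withdrawal thus costs her at least $A\big(\delta+b(n-n')/n\big)$ in reward. By Lemma 5, this covers anything she gains in the group market. ∎

**Theorem 3.** *In the model of Section 2, on every network with $n\ge T$ traders and for every valuation profile, the welfare version of QDM has expected gain at least $W(N)-4\varepsilon n$.*

*Proof.* The gain is nonnegative, so assume $W(N)>4\varepsilon n$. Every group $K$ then satisfies
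$$V(N\setminus K)\ge W(N)-\varepsilon n-2b\ell\ge2\varepsilon n,$$
so every group opens. By (3), the expected gain is at least $(1-\varepsilon)\big(W(N)-O(\delta n)\big)$. Since $W(N)\le n$ and $c_0$ is small, this is at least $W(N)-2\varepsilon n$. ∎

In particular, if the optimal gain is at least $\alpha n$, QDM obtains a $1-4\varepsilon/\alpha$ fraction of it.

**Corollary 1.** *Let $\gamma=1/(70\ell+211)$. In the model of Section 2, for every $\bar n$ there is an IC, IR and weakly budget balanced mechanism whose expected loss is $O(\bar n^{1-\gamma})$ on every instance with at most $\bar n$ traders.*

*Proof.* Networks with fewer than $T$ traders have optimal gain below $T$. So the loss of QDM is always at most $4\varepsilon\bar n+T$. Once $c_0$ is fixed, $T=O(\varepsilon^{-70(\ell+3)})$. For large $\bar n$, take $\varepsilon=\bar n^{-\gamma}$. ∎

**Theorem 4.** *In the model of Section 2, on every network with $n\ge T$ traders and for every valuation profile, the revenue version of QDM has expected revenue at least $\Pi(N)-O(\varepsilon n)$.*

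*Proof.* Since $\Pi(N)\le W(N)$ and the revenue is nonnegative, we may assume $W(N)>4\varepsilon n$. As before, every group opens.

Let $f^*$ attain $\Pi(N)$. Its allocation is also available at fees $(1-\varepsilon)f^*$, so $S_{f^*}(N)\ge\varepsilon\Pi(N)$. Rounding $f^*$ to the grid changes this score by at most $2\varepsilon^2n$.

Under weights $\exp\big(S_f(N)/(\varepsilon^3n)\big)$, the expected score falls short of the best score on the grid by at most $\varepsilon^3n$ times the logarithm of the grid size. That logarithm is $O(\log(1/\varepsilon))$. Hence
$$\mathbb E\,S_f(N)\ge\varepsilon\Pi(N)-O(\varepsilon^2n).$$

Suppose a group $K$ facing fees $(1-\varepsilon)f$ incurs total commission $\phi$. Using the same allocation at fees $f$ gives
$$W_f(K)\ge W_{(1-\varepsilon)f}(K)-\frac{\varepsilon\phi}{1-\varepsilon}.$$
Thus $\phi\ge(1-\varepsilon)S_f(K)/\varepsilon$.

By (4), letting each group draw its terms from $\mu(N,n)$ changes $\mathbb E\sum_KS_f(K)$ by $O(b^2)$. Applying (3) to both terms of $S_f$ now gives
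$$\Phi\ge\frac{1-\varepsilon}{\varepsilon}\big(\mathbb E\,S_f(N)-O(\delta n)\big)\ge\Pi(N)-O(\varepsilon n).$$
By Lemma 6, the expected revenue is at least $(1-\varepsilon)\Phi$. ∎

## 5 Conclusions and Future Work

With bounded valuations and fixed deal templates, a platform that knows only its own neighbors can approach the optimal gains of any large network, or its best commission revenue, without ever running a deficit. No prior is needed, and valuations may depend on network position in any way. The network still has a cost: the worst-case loss of a double auction rises from one trade to $\Omega(\sqrt n)$.

The threshold $T$ is far too large for practical use, and the exponents in Theorem 1 and Corollary 1 are far apart. Our guarantees are additive, so they say little when only a small fraction of the network can trade. It remains open whether they can be made multiplicative, extended to unbounded valuations, or achieved deterministically. We have also not treated false names, collusion or costly invitations.
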